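# Exceptional Families of Elements and the Topology of Solution Sets of Weakly Pseudomonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multivalued variational inequalities in a normed space. The map is either weakly pseudomonotone and upper hemicontinuous with norm compact convex values, or the convex hull of finitely many pseudomonotone, upper sign-continuous maps with w\*-compact convex values. We prove that on a weakly compact convex domain the solution set is Čech acyclic in the weak topology, and in particular weakly connected. On an unbounded closed convex domain with weakly compact truncations, the exceptional elements determine the cohomology of each truncation of the solution set. Thus either an exceptional family exists, or the solution set is nonempty and weakly connected. In finite dimensions, a bounded component is the whole solution set and excludes all exceptional families. For finitely many Lipschitz maps with a uniform pseudomonotonicity property on a weakly compact convex domain, the solutions together with their multipliers form a bi-Lipschitz copy of a simplex.

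**Key Words.** Variational inequalities, vector variational inequalities, weakly pseudomonotone maps, exceptional families of elements, connectedness, acyclic sets.

## 1 Introduction

Exceptional families of elements are used to prove that a variational inequality problem (VIP) on an unbounded set is solvable. Bianchi, Hadjisavvas and Schaible (Ref. 1) extended the notion to multivalued maps in normed spaces and explained where such families come from. When the domain is cut down by a ball, every solution of the truncated problem either solves the original problem or is an exceptional element. To obtain existence results one only needs to know that the truncated problem has a solution. Knowing the topology of its solution set would tell us how the two kinds of points are related.

For a pseudomonotone map this set is convex. Convexity is lost when several maps are combined with free weights. This happens in vector variational inequalities, and also in the definition of an exceptional element, where the given map is combined with the duality map. The weakly pseudomonotone maps form a class which is stable under such combinations. Existence theorems for this class date from the 1990s. As far as we know, however, even the connectedness of the solution set has not been established. The usual proofs fix the weights and use the convexity of the resulting solution set, but a weighted sum of pseudomonotone maps need not be pseudomonotone.

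Under the usual continuity and compactness assumptions of the existence theory, we show that the solution set on a weakly compact convex domain has the cohomology of a point. For upper hemicontinuous maps with norm compact convex values, weak pseudomonotonicity is also necessary if this is to hold on every such domain. For unbounded domains with weakly compact truncations, we deduce an isomorphism between the cohomology of the solutions in a ball and that of the exceptional elements on its boundary. The familiar alternative between a solution and an exceptional family follows from the lowest degree of this isomorphism. We also prove a converse of the alternative in finite dimensions. Finally, under Lipschitz and uniformity assumptions, we extend Smale's description of a Pareto set as a simplex to maps which are neither gradients nor monotone.

Section 2 contains the notation, the related literature and the topological tools. The main results are proved in Section 3. In Section 4 we apply them to vector variational inequalities, quasiconvex vector optimization and differentiable maps.

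## 2 Background

Let $X$ be a real normed space, $K\subseteq X$ a nonempty closed convex set and $T:K\rightrightarrows X^*$ a map with nonempty, convex, w\*-compact values. For a nonempty convex set $C\subseteq K$, let $S(T,C)$ be the solution set of the problem

$$\text{find } x\in C \text{ and } x^*\in T(x) \text{ such that } \langle x^*,y-x\rangle\ge 0 \text{ for all } y\in C. \tag{VIP}$$

Thus $x\in S(T,C)$ means $0\in T(x)+N_C(x)$, where $N_C$ is the normal cone. We write $S=S(T,K)$.

Fix $\hat x\in X$ and put $r_0=\operatorname{dist}(\hat x,K)$ and $K_r=K\cap\bar B(\hat x,r)$. For $x\ne\hat x$, let $L(x)$ be the set of nonzero normals at $x$ to the ball $\bar B(\hat x,\|x-\hat x\|)$. The following definition from Ref. 1 extends earlier ones in Euclidean and Hilbert spaces (Refs. 2–4).

**Definition 2.1** A family $\{x_r\}_{r>r_0}\subseteq K$ is an exceptional family of elements (EFE) for $T$ with respect to $\hat x$ if $\|x_r\|\to\infty$ as $r\to\infty$ and $0\in T(x_r)+L(x_r)+N_K(x_r)$ for all $r$.

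For $r>r_0$ we set

$$E_r=\{x\in K\setminus S:\ \|x-\hat x\|=r,\ \ 0\in T(x)+L(x)+N_K(x)\}.$$

If $E_r\neq\emptyset$ for arbitrarily large $r$, then an EFE exists. Since $K$ meets the interior of $\bar B(\hat x,r)$, we have $N_{K_r}=N_K+N_{\bar B(\hat x,r)}$ on $K_r$. This gives the disjoint decomposition

$$S(T,K_r)=(S\cap K_r)\cup E_r, \tag{1}$$

which is the observation behind Theorem 3.1 of Ref. 1.

We use the notation

$$h(x,v)=\max_{x^*\in T(x)}\langle x^*,v\rangle,\qquad x_t=(1-t)x+ty.$$

The map $T$ is said to be, with $x,y$ ranging over $K$:

- *pseudomonotone* if $h(x,y-x)\ge0$ implies $\langle y^*,y-x\rangle\ge0$ for all $y^*\in T(y)$;
- *weakly pseudomonotone* if $h(x,y-x)\ge0$ implies $h(y,y-x)\ge0$;
- *upper hemicontinuous* if $t\mapsto h(x_t,y-x)$ is upper semicontinuous on $[0,1]$;
- *upper sign-continuous* if $h(x,y-x)\ge0$ whenever $\langle x^*,y-x\rangle\ge0$ for all $t\in(0,1)$ and $x^*\in T(x_t)$.

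The first implication is the one displayed in Section 4 of Ref. 1, where it is called quasimonotonicity. Existence theorems under weak pseudomonotonicity can be found in Refs. 5 and 6.

Let $\Delta$ be the unit simplex of $\mathbb R^k$. The *convex hull* of maps $T_1,\dots,T_k$ is the map

$$T(x)=\bigcup_{\lambda\in\Delta}\ \sum_{i=1}^k\lambda_iT_i(x).$$

Its VIP is the weak vector variational inequality with components $T_1,\dots,T_k$. The connectedness results known to us for this problem assume that every sum $\sum\lambda_iT_i$ is monotone or pseudomonotone; see, e.g., Refs. 7–9. For continuous monotone components in $\mathbb R^n$, a disconnected solution set has only unbounded components (Refs. 9 and 10).

More is known in vector optimization, where sublevel sets are available. Warburton (Ref. 11) proved connectedness of the weakly efficient set for continuous quasiconvex criteria on a compact convex set. Benoist (Ref. 12) obtained contractibility results for efficient sets under strict quasiconvexity. The description of a Pareto set as a curved simplex goes back to Smale (Ref. 13); for strongly convex criteria see Ref. 14.

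We use Čech cohomology with integer coefficients, and subsets of $X$ carry the weak topology unless otherwise stated. The reduced groups $\tilde H^q$ are defined for $q\ge-1$, where $\tilde H^{-1}(Z)$ is $\mathbb Z$ if $Z=\emptyset$ and $0$ otherwise. A compact Hausdorff space is *acyclic* if all its reduced groups vanish. Such a space is nonempty and connected, and every nonempty compact convex set is acyclic. We need four standard facts about compact Hausdorff spaces (Ref. 15, Chapter 6).

**(F1)** If $Z$ is the intersection of a downward directed family of compact sets, then every cohomology class of $Z$ is the restriction of a class of one of these sets.

**(F2)** A continuous surjection with acyclic fibers induces isomorphisms in cohomology (Vietoris–Begle theorem).

**(F3)** Let $\mathbb S^m=\mathbb R^m\cup\{\infty\}$. For nonempty compact $B\subset\mathbb R^m$, the group $\tilde H^q(B)$ is isomorphic to the singular homology group $\tilde H_{m-q-1}(\mathbb S^m\setminus B)$, naturally with respect to inclusions (Alexander duality).

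**(F4)** If $Z'$ is closed in $Z$ and $H_c$ denotes cohomology with compact supports, then there is an exact sequence

$$\tilde H^q(Z)\to\tilde H^q(Z')\to H_c^{q+1}(Z\setminus Z')\to\tilde H^{q+1}(Z),\qquad q\ge-1 .$$

## 3 Main Results

The next definition allows us to treat our classes of maps together.

**Definition 3.1** The map $T$ is *admissible* if the following hold for all $x,y\in K$:

**(A1)** if a bounded net $(z_\alpha)$ in $K$ converges weakly to $x$ and $h(z_\alpha,y-z_\alpha)\ge0$ for all $\alpha$, then $h(y,y-x)\ge0$;

**(A2)** if $h(x_t,y-x)\ge0$ for all $t\in(0,1)$, then $h(x,y-x)\ge0$.

Taking a constant net in (A1), we see that an admissible map is weakly pseudomonotone.

**Lemma 3.1** The following maps are admissible:

(i) weakly pseudomonotone, upper hemicontinuous maps with norm compact values;

(ii) pseudomonotone, upper sign-continuous maps;

(iii) convex hulls of finitely many admissible maps.

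**Proof.** (i) Condition (A2) is immediate. In (A1) we have $h(y,y-z_\alpha)\ge0$. Since $T(y)$ is norm compact, $h(y,\cdot)$ is weakly continuous on bounded sets, and we may pass to the limit.

(ii) In (A1), fix $y^*\in T(y)$ and pass to the limit in $\langle y^*,y-z_\alpha\rangle\ge0$. In (A2), pseudomonotonicity applied to $x_s$ and $x_t$ with $0<s<t$ gives $\langle x^*,y-x\rangle\ge0$ for all $x^*\in T(x_t)$. Upper sign-continuity then applies.

(iii) Here $h=\max_ih_i$, where $h_i$ corresponds to $T_i$. In (A1), pass to a subnet along which one index $i$ gives the inequality. In (A2), one index $i$ satisfies $h_i(x_t,y-x)\ge0$ along a sequence $t\downarrow0$. By weak pseudomonotonicity of $T_i$ this holds for all $t\in(0,1)$, so $h_i(x,y-x)\ge0$. ■

**Lemma 3.2** Let $T$ be admissible and put $Q(x)=\{y\in K:h(x,y-x)<0\}$.

(i) The set $Q(x)$ is convex and does not contain $x$. It is empty if and only if $x\in S$.

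(ii) Let $K$ be bounded or $X$ finite dimensional. For each $x\in K\setminus S$ there is $w\in K$ such that $w\in Q(z)$ for all $z$ in a weak neighborhood of $x$ in $K$.

(iii) If $y\in Q(x)$, $z\in K$ and $x\in[y,z]$, then $y\in Q(z)$.

**Proof.** (i) The function $h(x,\cdot)$ is sublinear. The last assertion follows from the minimax theorem, since $T(x)$ is convex and w\*-compact.

(ii) Take $y\in Q(x)$. By (A2), some $w=x_t$ with $0<t<1$ satisfies $h(w,y-x)<0$, and hence $h(w,w-x)<0$. If no neighborhood had the stated property, there would be a bounded net $z_\alpha\to x$ with $h(z_\alpha,w-z_\alpha)\ge0$. This contradicts (A1).

(iii) We have $x\ne y$ and may assume $x\ne z$. Then $y-z$, $x-z$ and $y-x$ are positive multiples of one another. If $h(z,y-z)\ge0$, then $h(z,x-z)\ge0$, and weak pseudomonotonicity gives $h(x,x-z)\ge0$. This contradicts $y\in Q(x)$. ■

The central step is the following lemma. Its partition of unity is the one used in Browder's fixed point argument (Ref. 16). We use the resulting selection to move the complement of a set to infinity along straight lines.

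**Lemma 3.3** Let $K$ be weakly compact and $Z\subseteq K$. Suppose that a convex set $Q(x)\subseteq K$ is given for each $x\in K\setminus Z$, and that:

(a) each point of $K\setminus Z$ has a weak neighborhood $V$ in $K$ such that $V\cap Z=\emptyset$ and $\bigcap_{x\in V}Q(x)\neq\emptyset$;

(b) if $x\in K\setminus Z$ and $y\in Q(x)$, then $x\ne y$ and $x\notin[y,z]$ for every $z\in Z$.

Then $Z$ is nonempty, weakly compact and acyclic.

**Proof.** By (a), $Z$ is weakly closed. We may take the neighborhoods in (a) to be open and determined by finitely many functionals. Consider finitely many of them, $V_1,\dots,V_l$, and choose $y_j\in\bigcap_{x\in V_j}Q(x)$. There are a continuous linear map $\pi:X\to\mathbb R^m$, $m\ge1$, and open sets $O_j\subseteq\mathbb R^m$ with $V_j=K\cap\pi^{-1}(O_j)$. Put

$$N=K\setminus\bigcup_{j=1}^lV_j,\qquad B=\pi(K)\setminus\bigcup_{j=1}^lO_j,\qquad A=\pi(Z).$$

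Then $A\subseteq B$ are compact and $N=K\cap\pi^{-1}(B)$. We claim that

$$\text{the inclusion }\ \mathbb S^m\setminus B\to\mathbb S^m\setminus A\ \text{ is null-homotopic.} \tag{2}$$

Let $O_0=\mathbb R^m\setminus\pi(K)$ and choose any $y_0\in K$. The union of $O_0,\dots,O_l$ is $\mathbb R^m\setminus B$. Take a continuous partition of unity $(\beta_j)$ subordinate to this cover and define

$$s(\xi)=\sum_{j=0}^l\beta_j(\xi)y_j\in K,\qquad d(\xi)=\xi-\pi s(\xi),\qquad \xi\in\mathbb R^m\setminus B .$$

If $x\in K$ and $\pi x=\xi\notin B$, then $\beta_0(\xi)=0$, and $x\in V_j$ whenever $\beta_j(\xi)>0$. By convexity of $Q(x)$,

$$x\in K,\ \ \pi x=\xi\notin B\quad\Longrightarrow\quad x\notin Z\ \text{ and }\ s(\xi)\in Q(x). \tag{3}$$

If $d(\xi)=0$, then (3) applies to $x=s(\xi)$ and gives $x\in Q(x)$, contrary to (b). So $d$ has no zero.

Next suppose that $\xi+td(\xi)=\pi z$ for some $t\ge0$ and $z\in Z$. The point

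$$x=\frac{z+t\,s(\xi)}{1+t}$$

lies in $K$ and satisfies $\pi x=\xi$. By (3), $s(\xi)\in Q(x)$. But $x\in[s(\xi),z]$, again contrary to (b). Hence $\xi+td(\xi)\notin A$ for all $t\ge0$.

Extend $(\xi,t)\mapsto\xi+td(\xi)$ to $(\mathbb S^m\setminus B)\times[0,\infty]$ by giving it the value $\infty$ when $\xi=\infty$ or $t=\infty$. The extension is continuous at the points $(\xi,\infty)$ with $\xi$ finite, because $d$ is continuous and has no zero. It is continuous at the points $(\infty,t)$, because $|\xi+td(\xi)|\ge|\xi|$ whenever $|\xi|\ge\max_{x\in K}|\pi x|$. This proves (2).

If $Z$ were empty, we could choose the $V_j$ to cover $K$. Then $A=B=\emptyset$, and (2) would make $\mathbb S^m$ contractible. Therefore $Z\ne\emptyset$.

By (2) and (F3), the restriction $\tilde H^q(B)\to\tilde H^q(A)$ is zero. The map $\pi:N\to B$ has nonempty, weakly compact, convex fibers. By (F2), every class in $\tilde H^q(N)$ is the pullback of a class in $\tilde H^q(B)$. Its restriction to $Z$ is then the pullback of the zero class of $A$. So $\tilde H^q(N)\to\tilde H^q(Z)$ is zero.

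The sets $N$ obtained in this way form a downward directed family with intersection $Z$. By (F1), $\tilde H^q(Z)=0$ for all $q$. ■

**Theorem 3.1** Let $K$ be nonempty, convex and weakly compact, and let $T$ be admissible. Then $S(T,K)$ is nonempty, weakly compact and acyclic. In particular, it is connected in the weak topology.

**Proof.** Apply Lemma 3.3 to $Z=S(T,K)$ and the sets $Q(x)$ of Lemma 3.2. Parts (i) and (ii) of Lemma 3.2 give (a), and parts (i) and (iii) give (b). ■

The monotonicity assumption cannot be weakened.

**Corollary 3.1** For an upper hemicontinuous map $T$ with nonempty, norm compact, convex values, the following are equivalent:

(i) $T$ is weakly pseudomonotone;

(ii) $S(T,C)$ is acyclic for every nonempty weakly compact convex $C\subseteq K$;

(iii) $S(T,[x,y])$ is connected for all $x,y\in K$.

**Proof.** Lemma 3.1 and Theorem 3.1 show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails, so that $h(x,y-x)\ge0>h(y,y-x)$ for some $x,y\in K$. Then both $x$ and $y$ belong to $S(T,[x,y])$. For $t<1$ close to $1$ we have $h(x_t,y-x)<0$, so $x_t$ does not belong to it. Hence (iii) fails. ■

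We now turn to unbounded domains.

**Theorem 3.2** Let $T$ be admissible, and let $K_r$ be weakly compact for every $r>r_0$. Then

$$\tilde H^q(S\cap K_r)\cong H_c^{q+1}(E_r)\qquad\text{for all } r>r_0 \text{ and } q\ge-1 .$$

**Proof.** By (1), $S\cap K_r=S(T,K_{r+1})\cap K_r$, and this set is weakly compact by Theorem 3.1. It is therefore closed in $S(T,K_r)$, and its complement there is $E_r$. Since $S(T,K_r)$ is acyclic, the two outer groups in (F4) vanish. ■

For $q=-1$, the theorem shows that $E_r\neq\emptyset$ if $K_r$ contains no solution. For $q=0$, it shows that the same is true if the solutions in $K_r$ form a disconnected set. Nontrivial cohomology in any higher degree has the same effect.

**Corollary 3.2** Under the assumptions of Theorem 3.2, suppose that $T$ has no EFE with respect to $\hat x$. Then $S\cap K_r$ is acyclic for all large $r$, and $S$ is nonempty and weakly connected.

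**Proof.** For large $r$ we have $E_r=\emptyset$, so $S\cap K_r$ is acyclic. Thus $S$ is an increasing union of nonempty connected sets. ■

**Example 3.1** Identify $X=K=\mathbb R^2$ with $\mathbb C$, and take $\hat x=0$. Let $T$ be the convex hull of the monotone maps $T_1(x)=i(x-1)$ and $T_2(x)=-i(x+1)$. Then $T(x)=\{i(\theta x-1):-1\le\theta\le1\}$, and $S$ consists of the two real half-lines $|x|\ge1$. The exceptional elements are the points $1/(\theta-i\mu)$ with $|\theta|\le1$ and $\mu>0$. For $r>1$, the set $E_r$ is the open upper half of the circle of radius $r$. It joins the two components of $S\cap K_r$, and $\tilde H^0(S\cap K_r)\cong H^1_c(E_r)\cong\mathbb Z$.

In finite dimensions the alternative has a converse. For pseudomonotone maps, the necessity of coercivity conditions such as (ii) below is studied in Refs. 17 and 18.

**Theorem 3.3** Let $X$ be finite dimensional, $K$ unbounded, closed and convex, and $T$ admissible. The following are equivalent:

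(i) $S$ has a nonempty bounded connected component;

(ii) there are a bounded set $U$ and a polytope $D\subseteq K$ such that every $z\in K\setminus U$ satisfies $h(z,y-z)<0$ for some $y\in D$;

(iii) $S$ is bounded and $T$ has no EFE with respect to $\hat x$;

(iv) $S$ is nonempty, compact and acyclic.

In particular, (iii) depends neither on $\hat x$ nor on the norm.

**Proof.** Assume (i). The set $S$ is closed by Lemma 3.2. A compact component of a locally compact Hausdorff space lies in a compact open subset of that space. Hence there is a bounded open set $U\subset X$ with $U\cap S\ne\emptyset$ and $\partial U\cap S=\emptyset$.

By Lemma 3.2(ii), we can cover $\partial U$ by $X\setminus K$ and finitely many open sets $O_j$, with points $y_j\in\bigcap_{x\in O_j\cap K}Q(x)$. Assign any $y_0\in K$ to $X\setminus K$, and let $D$ be the convex hull of all the $y_j$. A partition of unity gives a continuous map $s:\partial U\to D$ with $s(x)\in Q(x)$ for $x\in\partial U\cap K$. Extend $s$ continuously to $\bar U$.

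Let $z\in K$ satisfy $Q(z)\cap D=\emptyset$, and consider

$$g_\theta(x)=x-\theta s(x)-(1-\theta)z,\qquad 0\le\theta\le1 .$$

A zero $x\in\partial U$ of $g_\theta$ would lie in $[s(x),z]\subseteq K$. Lemma 3.2(iii) would then give $s(x)\in Q(z)$, which is excluded. By homotopy invariance of the Brouwer degree,

$$\deg(I-s,U,0)=\deg(I-z,U,0)=\begin{cases}1,&z\in U,\\ 0,&z\notin U.\end{cases}$$

The left side does not depend on $z$, and taking $z\in U\cap S$ shows that it equals $1$. So every $z\in K$ with $Q(z)\cap D=\emptyset$ lies in $U$. This is (ii).

Assume (ii). Then $S\subseteq U$. If $0\in T(z)+L(z)+N_K(z)$ and $\rho=\|z-\hat x\|$, then $z\in S(T,K_\rho)$. For large $\rho$ we have $D\subseteq K_\rho$ and $z\notin U$, which contradicts (ii). This proves (iii).

Corollary 3.2 shows that (iii) implies (iv), and (iv) clearly implies (i). ■

**Example 3.2** Finite dimensionality is needed in Theorem 3.3. Let $X=K=L^2(\mathbb R)$. Let $A_1$ be multiplication by $e^{-1/|t|}$ and $A_2$ convolution with $e^{-t^2}$. Both operators are bounded, positive and injective. Their ranges meet only at $0$, because a real analytic function $f$ with $e^{1/|t|}f\in L^2$ vanishes identically.

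For $a\ne0$, let $T$ be the convex hull of $T_1(x)=A_1x$ and $T_2(x)=A_2(x-a)$. A zero of $\lambda T_1+(1-\lambda)T_2$ with $0<\lambda<1$ would have to equal both $0$ and $a$. Hence $S=\{0,a\}$ is bounded and disconnected. By Corollary 3.2, an EFE exists with respect to every point.

Under a quantitative assumption we can describe the solutions up to homeomorphism. Let $T_1,\dots,T_k:K\to X^*$ be single-valued. Suppose that there are $c,M,\delta>0$ such that

$$\langle T_i(y)-T_i(x),y-x\rangle+M\langle T_i(x),y-x\rangle^2\ \ge\ c\|y-x\|^2 \tag{4}$$

for all $i$ and all $x,y\in K$ with $\|y-x\|\le\delta$. For continuous maps, (4) implies pseudomonotonicity, since for $x\neq y$ the function $t\mapsto\langle T_i(x_t),y-x\rangle$ is positive immediately after each of its zeros. Corollary 4.3 relates (4) to the usual first order condition. For a closed convex $C\subseteq K$, put

$$\Sigma(C)=\Big\{(x,\lambda)\in C\times\Delta:\ 0\in\sum_i\lambda_iT_i(x)+N_C(x)\Big\}.$$

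In the next theorem $X$ carries the norm topology.

**Theorem 3.4** Let $K$ be nonempty, convex and weakly compact. Let $T_1,\dots,T_k$ be Lipschitz maps satisfying (4), and let $T$ be their convex hull. Then there is a bi-Lipschitz homeomorphism

$$\Delta\to\Sigma(K),\qquad \nu\mapsto(x(\nu),\lambda(\nu)),$$

such that $\lambda(\nu)$ and $\nu$ have the same support. The set $S$ is norm compact and contractible. If each solution has only one multiplier $\lambda$, then $S$ is homeomorphic to $\Delta$, and the faces of $\Delta$ correspond to the solution sets of the subfamilies of $T_1,\dots,T_k$.

**Proof.** For fixed $\lambda$, the map $\sum\lambda_iT_i$ may have many solutions. We therefore let the multipliers vary with the point, by a rule which can be reversed. For $x,y\in K$ and $\lambda\in\Delta$, define

$$a_i(x,y)=\frac M2\langle T_i(x)+T_i(y),y-x\rangle,\qquad G_{x,\lambda}(y)=\sum_i\lambda_ie^{a_i(x,y)}T_i(y).$$

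Let $\lambda[x,y]\in\Delta$ be the normalization of the vector $(\lambda_ie^{a_i(x,y)})_i$. It has the same support as $\lambda$. Since $a_i(y,x)=-a_i(x,y)$, we have

$$(\lambda[x,y])[y,x]=\lambda. \tag{5}$$

Also, $(y,\lambda[x,y])\in\Sigma(C)$ if and only if $y\in S(G_{x,\lambda},C)$. As $K$ is bounded, $G_{x,\lambda}(y)$ and $\lambda[x,y]$ are Lipschitz in $(x,\lambda,y)$, and $\|G_{x,\lambda}(y)\|\le b$ for some constant $b$.

We first show that $G_{x,\lambda}$ is strongly monotone near $x$. Let $0<\rho\le\delta/2$, $y,z\in K\cap\bar B(x,\rho)$ and $v=z-y$. The estimates below are uniform in $x,y,z$ and $i$. We have

$$\begin{aligned}\omega:=a_i(x,z)-a_i(x,y)&=\frac M2\langle T_i(x)+T_i(z),v\rangle+\frac M2\langle T_i(z)-T_i(y),y-x\rangle\\&=M\langle T_i(y),v\rangle+O(\rho\|v\|).\end{aligned}$$

Since $\|v\|\le2\rho$, the same expansion holds for $1-e^{-\omega}$. Using (4), we obtain

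$$\begin{aligned}\big\langle e^{a_i(x,z)}T_i(z)-e^{a_i(x,y)}T_i(y),v\big\rangle&=e^{a_i(x,z)}\big[\langle T_i(z)-T_i(y),v\rangle+(1-e^{-\omega})\langle T_i(y),v\rangle\big]\\&\ge e^{a_i(x,z)}\,(c-O(\rho))\,\|v\|^2 .\end{aligned}$$

As $a_i(x,z)=O(\rho)$, we can fix $\rho$ so small that, for all $x$ and $\lambda$,

$$\langle G_{x,\lambda}(z)-G_{x,\lambda}(y),z-y\rangle\ge\frac c2\|z-y\|^2,\qquad y,z\in K\cap\bar B(x,\rho). \tag{6}$$

Choose $0<\eta<\rho$ with $16b\eta\le c\rho^2$. Let $C,C'\subseteq K$ be nonempty closed convex sets at Hausdorff distance less than $\eta$. We construct a bi-Lipschitz bijection from $\Sigma(C)$ to $\Sigma(C')$.

Let $(x,\lambda)\in\Sigma(C)$ and $G=G_{x,\lambda}$. Then $x\in S(G,C)$. By Theorem 3.1 and (6), the VIP for $G$ on the nonempty set $C'\cap\bar B(x,\rho)$ has exactly one solution $y$. Choose $x'\in C'$ and $y'\in C$ with $\|x'-x\|<\eta$ and $\|y'-y\|<\eta$. Since $\langle G(y),x'-y\rangle\ge0$ and $\langle G(x),y'-x\rangle\ge0$,

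$$\frac c2\|y-x\|^2\le\langle G(y)-G(x),y-x\rangle\le\langle G(y),x'-x\rangle+\langle G(x),y'-y\rangle\le2b\eta .$$

So $\|y-x\|\le\rho/2$. The ball constraint is inactive, and $y$ is the only point of $S(G,C')$ in $\bar B(x,\rho)$. Define

$$\Phi(x,\lambda)=(y,\lambda[x,y])\in\Sigma(C').$$

Exchanging $C$ and $C'$ gives a map in the opposite direction. By (5) and the uniqueness just proved, it is the inverse of $\Phi$.

Now take $(x_j,\lambda^j)\in\Sigma(C)$, $j=1,2$, with $\|x_1-x_2\|\le\rho/2$. Let $G_j$ and $y_j$ be the corresponding maps and points. Both $y_j$ lie in $\bar B(x_1,\rho)$. By (6) and the two variational inequalities on $C'$,

$$\frac c2\|y_2-y_1\|^2\le\langle G_1(y_2)-G_1(y_1),y_2-y_1\rangle\le\langle G_1(y_2)-G_2(y_2),y_2-y_1\rangle .$$

Thus $\Phi$ satisfies a Lipschitz estimate on such pairs. Being bounded, it is Lipschitz on $\Sigma(C)$. The same argument applies to $\Phi^{-1}$.

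Fix $p\in K$ and put $C_j=p+(j/n)(K-p)$ for $j=0,\dots,n$. For large $n$, consecutive sets are at Hausdorff distance less than $\eta$. We have $\Sigma(C_0)=\{p\}\times\Delta$ and $C_n=K$. Composing the $n$ bijections gives the required homeomorphism.

The set $S$ is the image of $\Delta$ under the Lipschitz map $\nu\mapsto x(\nu)$. It is therefore compact and has finite Hausdorff dimension, hence finite topological dimension. Each fiber of this map is homeomorphic to the set of multipliers of a solution, which is compact and convex. By Lacher's results (Ref. 19), a continuous surjection with such fibers from a simplex onto a finite dimensional metric space is a homotopy equivalence. Hence $S$ is contractible. If the multipliers are unique, then $\nu\mapsto x(\nu)$ is a homeomorphism, and the statement on faces follows from the preservation of supports. ■

Theorem 3.4 also applies to an unbounded $K$ when its assumptions hold on every $K_r$. If $S$ is bounded and there is no EFE, then (1) gives $\Sigma(K)=\Sigma(K_r)$ for large $r$, so $\Sigma(K)$ is again a bi-Lipschitz copy of $\Delta$. If $S=\emptyset$, then every $E_r$ is norm compact and contractible.

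## 4 Applications

We begin with vector variational inequalities. Let $Y$ be a normed space and $P\ne Y$ a closed convex cone with nonempty interior. For $x\in K$, let $F(x):X\to Y$ be a compact linear operator. Every bounded linear operator qualifies if $Y$ is finite dimensional. The problem is

$$\text{find } x\in K \text{ such that } F(x)(y-x)\notin-\operatorname{int}P\ \text{ for all } y\in K. \tag{VVIP}$$

A standard assumption in its existence theory (Refs. 5 and 6) is that, for all $x,y\in K$,

$$F(x)(y-x)\notin-\operatorname{int}P\quad\Longrightarrow\quad F(y)(y-x)\notin-\operatorname{int}P. \tag{7}$$

For $Y=\mathbb R^k$ and $P=\mathbb R^k_+$, this holds whenever each component of $F$ is pseudomonotone. Fix $e\in\operatorname{int}P$, let $P^*$ be the dual cone, and put

$$T_F(x)=\{\xi\circ F(x):\ \xi\in P^*,\ \langle\xi,e\rangle=1\}.$$

**Corollary 4.1** Let $F$ be as above and satisfy (7). Assume that $t\mapsto F(x_t)(y-x)$ is continuous on $[0,1]$ for all $x,y\in K$.

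(i) If $K$ is weakly compact, then the solution set of VVIP is nonempty, weakly compact and acyclic.

(ii) If all $K_r$ are weakly compact, then either $T_F$ has an EFE with respect to $\hat x$, or the solution set is nonempty and weakly connected.

(iii) If $X$ is finite dimensional and the solution set is disconnected, then all its components are unbounded.

**Proof.** The set $\{\xi\in P^*:\langle\xi,e\rangle=1\}$ is nonempty, convex and w\*-compact. Since $F(x)$ is compact, $T_F(x)$ is convex and norm compact. By separation, the support function $h$ of $T_F$ satisfies $h(x,v)\ge0$ if and only if $F(x)v\notin-\operatorname{int}P$. Hence $T_F$ is weakly pseudomonotone. It is also upper hemicontinuous, and therefore admissible. By Lemma 3.2(i), the solution set of VVIP is $S(T_F,K)$. Now apply Theorem 3.1, Corollary 3.2 and Theorem 3.3. ■

The next result strengthens Warburton's theorem on weakly efficient points (Ref. 11). It requires only lower semicontinuity of the criteria.

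**Corollary 4.2** Let $K$ be nonempty, convex and weakly compact, and let $f_1,\dots,f_k:K\to\mathbb R$ be lower semicontinuous and quasiconvex. Then the set of weakly efficient points for the minimization of $(f_1,\dots,f_k)$ is nonempty, weakly compact and acyclic.

**Proof.** Put $Q(x)=\{y\in K:f_i(y)<f_i(x)\text{ for all }i\}$. This set is convex, and $x$ is weakly efficient exactly when it is empty. Condition (a) of Lemma 3.3 holds because the $f_i$ are weakly lower semicontinuous. If $y\in Q(x)$ and $x\in[y,z]$ with $z\in K$, then quasiconvexity gives $f_i(z)\ge f_i(x)>f_i(y)$ for all $i$. So $z$ is not weakly efficient, and (b) holds. ■

Finally we consider differentiable maps in Euclidean space. Part (i) extends the simplex description of Refs. 13 and 14 to maps which need not have potentials.

**Corollary 4.3** Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $T_1,\dots,T_k$ be $C^1$ maps on an open convex set $W\supset K$, and let $T$ be their convex hull.

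(i) Suppose that, for all $i$ and all $x\in K$,

$$v\ne0,\ \ \langle T_i(x),v\rangle=0\quad\Longrightarrow\quad\langle DT_i(x)v,v\rangle>0. \tag{8}$$

Then the conclusions of Theorem 3.4 hold.

(ii) Suppose that each $T_i$ is pseudomonotone on $W$ and has no zero in $K$. Then $S$ is the intersection of a decreasing sequence of compact contractible sets.

**Proof.** (i) We use the classical argument for constrained quadratic forms (Ref. 20). On the compact set of pairs $(x,v)$ with $x\in K$, $|v|=1$ and $\langle DT_i(x)v,v\rangle\le0$, the number $\langle T_i(x),v\rangle^2$ is bounded away from zero by (8). Hence there are $M,c>0$ with

$$\langle DT_i(x)v,v\rangle+M\langle T_i(x),v\rangle^2\ge2c|v|^2$$

for all $i$, $x\in K$ and $v\in\mathbb R^n$. Uniform continuity of $DT_i$ on $K$ now gives (4).

(ii) Pseudomonotonicity implies $\langle DT_i(x)v,v\rangle\ge0$ whenever $\langle T_i(x),v\rangle=0$. Project an arbitrary $v$ onto $T_i(x)^\perp$. Since $|T_i|$ is bounded away from zero on $K$, there is $\gamma>0$ such that

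$$\langle DT_i(x)v,v\rangle\ge-\gamma|v|\,|\langle T_i(x),v\rangle|,\qquad x\in K,\ v\in\mathbb R^n.$$

Choose $p_0,\dots,p_n$ whose convex hull contains $K$, and choose $\kappa>\gamma^2/8$. Put $q_j(x)=e^{\kappa|x-p_j|^2}(x-p_j)$. If $\varepsilon>0$, $x\in K$, and $v\ne0$ is orthogonal to $T_i(x)+\varepsilon q_j(x)$, then

$$\langle D(T_i+\varepsilon q_j)(x)v,v\rangle\ge\varepsilon e^{\kappa|x-p_j|^2}\Big(|v|^2-\gamma|v|\,|\langle x-p_j,v\rangle|+2\kappa\langle x-p_j,v\rangle^2\Big)>0 .$$

So all the maps $T_i+\varepsilon q_j$ satisfy (8). Their convex hull is

$$T^\varepsilon(x)=T(x)+\varepsilon\operatorname{co}\{q_0(x),\dots,q_n(x)\},$$

and $S(T^\varepsilon,K)$ is compact and contractible by (i). For $x\in K$ we have $0\in\operatorname{co}\{q_0(x),\dots,q_n(x)\}$. Hence these solution sets contain $S$ and decrease as $\varepsilon\downarrow0$. Their intersection is $S$, because $T(x)+N_K(x)$ is closed. ■

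**Example 4.1** In Theorem 3.1 and Corollary 4.3(ii), the solution set need not be contractible, or even path connected. Let $\Gamma$ be the closure of

$$\{(t,t^2,\sin(1/t)):0<t\le1\}\subset\mathbb R^3,$$

and let $K=\operatorname{co}\Gamma$. Take the constant maps $T_1=(0,1,0)$ and $T_2=(-2,1,0)$. Their convex combinations are the vectors $(-2\tau,1,0)$ with $0\le\tau\le1$. The minimizers of such a functional on $K$ are exactly the points of $\Gamma$ with first coordinate $\tau$. Hence $S=\Gamma$, which is a topologist's sine curve.

We do not know whether the conclusion of Corollary 4.3(ii) holds for every admissible map on a compact convex subset of $\mathbb R^n$.

## References

1. Bianchi, M., Hadjisavvas, N., and Schaible, S., *Exceptional families of elements for variational inequalities in Banach spaces*, Journal of Optimization Theory and Applications, Vol. 129, pp. 23–31, 2006.

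2. Smith, T. E., *A solution condition for complementarity problems: with an application to spatial price equilibrium*, Applied Mathematics and Computation, Vol. 15, pp. 61–69, 1984.

3. Isac, G., Bulavski, V., and Kalashnikov, V., *Exceptional families, topological degree and complementarity problems*, Journal of Global Optimization, Vol. 10, pp. 207–225, 1997.

4. Han, J., Huang, Z. H., and Fang, S. C., *Solvability of variational inequality problems*, Journal of Optimization Theory and Applications, Vol. 122, pp. 501–520, 2004.

5. Daniilidis, A., and Hadjisavvas, N., *Existence theorems for vector variational inequalities*, Bulletin of the Australian Mathematical Society, Vol. 54, pp. 473–481, 1996.

6. Konnov, I. V., and Yao, J. C., *On the generalized vector variational inequality problem*, Journal of Mathematical Analysis and Applications, Vol. 206, pp. 42–58, 1997.

7. Lee, G. M., Kim, D. S., Lee, B. S., and Yen, N. D., *Vector variational inequality as a tool for studying vector optimization problems*, Nonlinear Analysis, Vol. 34, pp. 745–765, 1998.

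8. Cheng, Y., *On the connectedness of the solution set for the weak vector variational inequality*, Journal of Mathematical Analysis and Applications, Vol. 260, pp. 1–5, 2001.

9. Yen, N. D., and Yao, J. C., *Monotone affine vector variational inequalities*, Optimization, Vol. 60, pp. 53–68, 2011.

10. Hieu, V. T., *Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities*, Applicable Analysis, Vol. 100, pp. 482–492, 2021.

11. Warburton, A. R., *Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives*, Journal of Optimization Theory and Applications, Vol. 40, pp. 537–557, 1983.

12. Benoist, J., *Contractibility of the efficient set in strictly quasiconcave vector maximization*, Journal of Optimization Theory and Applications, Vol. 110, pp. 325–336, 2001.

13. Smale, S., *Global analysis and economics I: Pareto optimum and a generalization of Morse theory*, Dynamical Systems, Edited by M. M. Peixoto, Academic Press, New York, pp. 531–544, 1973.

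14. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., and Teramoto, H., *Topology of Pareto sets of strongly convex problems*, SIAM Journal on Optimization, Vol. 30, pp. 2659–2686, 2020.

15. Spanier, E. H., *Algebraic Topology*, McGraw-Hill, New York, 1966.

16. Browder, F. E., *The fixed point theory of multi-valued mappings in topological vector spaces*, Mathematische Annalen, Vol. 177, pp. 283–301, 1968.

17. Daniilidis, A., and Hadjisavvas, N., *Coercivity conditions and variational inequalities*, Mathematical Programming, Vol. 86, pp. 433–438, 1999.

18. Bianchi, M., Hadjisavvas, N., and Schaible, S., *Minimal coercivity conditions and exceptional families of elements in quasimonotone variational inequalities*, Journal of Optimization Theory and Applications, Vol. 122, pp. 1–17, 2004.

19. Lacher, R. C., *Cell-like mappings I*, Pacific Journal of Mathematics, Vol. 30, pp. 717–731, 1969.

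20. Debreu, G., *Definite and semidefinite quadratic forms*, Econometrica, Vol. 20, pp. 295–300, 1952.
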